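# A Short Proof of False Discovery Control for the GAP Procedure

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives an elementary proof of the main theorem of Xia, Cai and Sun (2020): the grouping, adjusting and pooling (GAP) procedure asymptotically controls the false discovery rate and proportion under weak dependence. A pathwise inequality removes the data-driven weights. What remains is a second-moment bound, which follows from a ratio form of Lindeberg's replacement argument. No truncation, Gaussian approximation theorem or earlier result on false discovery rates is used. The original proof relies on three conditions that its statement leaves implicit. We state them and show by counterexample that the theorem is false if any one is omitted. Several of the printed hypotheses are weakened or removed.

**Keywords:** auxiliary statistic; dependent tests; false discovery rate; Lindeberg method; weighted p-value.

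## 1 Introduction

Two-sample studies in genomics and network analysis often compare two long parameter vectors, each of which is sparse. Given independent samples of sizes $n_1$ and $n_2$, one tests

$$H_{0,i}:\beta_{i,1}=\beta_{i,2}\quad\text{vs.}\quad H_{1,i}:\beta_{i,1}\ne\beta_{i,2},\qquad 1\le i\le m. \tag{1.1}$$

Xia, Cai and Sun (2020), henceforth XCS, supplement the usual test statistic $T_i$ with an auxiliary statistic $S_i$ that reflects the sparsity. Their GAP procedure groups the hypotheses by $S_i$, weights the groups, and applies the method of Benjamini and Hochberg (1995, BH) to the weighted p-values. Their Theorem 1 asserts asymptotic control of the false discovery rate (FDR) and the false discovery proportion (FDP). That theorem is the subject of this paper.

### 1.1 Multiple Testing with Data-Driven Groups

There are two difficulties. The groups and weights are computed from the p-values being tested. Moreover, signals may be very rare, so dependence must be controlled in relative terms far out in the tails.

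XCS first pass to weighted z-values and compare with an independent problem through a theorem of Genovese et al. (2006). They then truncate the summands and reuse arguments based on the Gaussian approximation theorem of Zaïtsev (1987). Their last step needs a factorization of four-dimensional tail probabilities, whose verification is left to the reader.

### 1.2 Our Contributions

First, we replace this chain by one lemma, proved by Taylor's formula. If the derivatives of a test function are bounded by multiples of the function itself, Lindeberg replacement changes its expectation only by a small factor. Indicators smoothed by logistic noise have this property. The lemma then supplies both the means and the covariances that we need.

Second, we make the hypotheses complete. Read literally, the conditions of XCS say nothing about the joint law of different $S_i$, about $T_i$ under the alternative, or about an exceptional set of nulls. The literal statement is therefore false (Proposition 2). We prove the full conclusion after adding one condition for each omission, at the place where the original proof needs it.

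The closest earlier argument is that of Liu (2014). He treats two unweighted groups by bounding the null counts uniformly in the threshold, and needs only a diverging number of rejections. He assumes exact independence outside bounded neighborhoods. Uniform convergence of null counts also underlies Storey et al. (2004) and, for data-driven weights, Durand (2019), who assumes weak dependence in that form and a positive fraction of signals. Wei (2026) allows arbitrary Gaussian correlations with fixed weights, but his FDR bound is of order $\alpha\log(1/\alpha)$ at nominal level $\alpha$.

Several devices below are borrowed. Inequality (2.3) is the self-consistency property of Blanchard and Roquain (2008). The separation of strongly and weakly correlated pairs follows Liu (2013) and XCS. Geometric grids of thresholds are standard; see, for example, Meah et al. (2023). The replacement method is due to Lindeberg (1922). Eichelsbacher and Löwe (2017) use it in ratio form for exponential test functions, and Kuchibhotla et al. (2018) use it for large deviations with relative error.

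### 1.3 Notation and Definitions

Write $n=n_1+n_2$ and $L=\log m$. Let $\zeta$ be a standard normal variable with density $\phi$, and put $G(t)=\mathbb P(|\zeta|\ge t)$ for $t\in\mathbb R$. The p-values are $p_i=G(|T_i|)$, and $\mathcal H_0$ is the set of true nulls. If $R$ hypotheses are rejected, the FDP is the number of rejected true nulls divided by $R\vee1$, and $\mathrm{FDR}=\mathbb E(\mathrm{FDP})$. The letter $C$ denotes constants that may change from line to line. All $o(\cdot)$ and $O(\cdot)$ terms are uniform over the indices and thresholds concerned.

### 1.4 Organization of the Paper

Section 2 recalls the procedure and explains the idea of the proof. Section 3 states the conditions and results, and Section 4 discusses their scope. The Appendix contains all proofs.

## 2 GAP and Its Weights

### 2.1 The GAP Procedure

Fix $\alpha\in(0,1)$ and an integer $N\ge1$. The grid $\mathcal X=\{j\sqrt L/N:|j|\le4N\}$ divides the line into $8N+2$ left-open intervals, which we call *cells*.

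**Step 1 (Grouping).** A set $\Lambda\subset\mathcal X$ of $K-1$ cut points sorts the hypotheses by $S_i$ into groups of sizes $m_1,\dots,m_K$. The empty set of cuts is also allowed.

**Step 2 (Adjusting).** The non-null proportion in group $l$ is estimated as in Storey (2002) and trimmed to $\hat\pi_l\in[\epsilon_0,1-\epsilon_0]$. Each member $i$ of group $l$ receives the weight

$$w_i=\frac{m\,\hat\pi_l/(1-\hat\pi_l)}{\sum_{l'}m_{l'}\hat\pi_{l'}/(1-\hat\pi_{l'})}. \tag{2.1}$$

**Step 3 (Pooling).** BH is applied at level $\alpha$ to the values $\min(p_i/w_i,1)$, using the $\Lambda$ that gives the most rejections.

XCS take $\epsilon_0=10^{-5}$ and remark that any $\epsilon_0\ge m^{-C}$ is permissible. We allow this whole range.

### 2.2 Some Insights on Why the Proof Works

Whichever $\Lambda$ is selected, $w_i$ takes a common value $w_J$ for all $S_i$ in a cell $J$, and

$$\sum_{i=1}^m w_i=m,\qquad \epsilon_0^2\le w_i\le\epsilon_0^{-2}. \tag{2.2}$$

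The definition of BH gives

$$p_i\le\alpha w_i/m\ \Longrightarrow\ H_{0,i}\text{ is rejected}\ \Longrightarrow\ p_i\le\alpha w_iR/m. \tag{2.3}$$

Nothing else about GAP enters the proof. Suppose that in each cell, simultaneously for all $u$, at most about a fraction $u$ of the nulls have $p_i\le u$. We may then substitute the random value $u=\alpha w_JR/m$. The number of false rejections is at most about $\sum_i\alpha w_iR/m=\alpha R$, however the weights were chosen.

## 3 Theoretical Properties of GAP

Let $A_\tau\subset\mathcal H_0$ satisfy $|A_\tau|=o(m^\nu)$ for all $\nu>0$, and put $\tilde{\mathcal H}_0=\mathcal H_0\setminus A_\tau$. For a fixed $\rho>0$, let

$$\mathcal S_\rho=\{i:|\beta_{i,1}-\beta_{i,2}|\ge(L^{1+\rho}/n)^{1/2}\}.$$

The first three conditions are those of XCS. They and (B1) concern indices in $\tilde{\mathcal H}_0$, and are required for every $M>0$.

**(A1) Asymptotic Normality.** There are independent centered vectors $Z_k=(Z_{k,i})_i$, $1\le k\le n$, scaled so that $U_i=n^{-1/2}\sum_kZ_{k,i}$ has variance one, with $\mathbb Ee^{\kappa|Z_{k,i}|}\le C$ for some $\kappa>0$. For some $b_m=o(L^{-1/2})$,
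$$\mathbb P(|T_i-U_i|\ge b_m)=O(m^{-M}).$$

**(A2) Weak Dependency.** For some $\gamma>0$, each $i$ has at most $C$ *neighbors*. These are the indices $j$ with $|\mathrm{Corr}(Z_{k,i},Z_{k,j})|\ge L^{-2-\gamma}$ for some $k$.

**(A3) Asymptotic Independency.** With $s_i$ the centering constant of $S_i$,
$$\mathbb P(|T_i|\ge t,\ S_i\in D)=(1+o(1))\,G(t)\,\mathbb P(s_i+\zeta\in D)+O(m^{-M}).$$
This holds uniformly over $0\le t\le4\sqrt L$, the sets $D=\{|y|\ge\lambda\}$ with $0\le\lambda\le4\sqrt L$, and the sets $D=\{|y|<\lambda\}$ with $\lambda\in\mathcal X$.

The moment bound in (A1) is read as two-sided and uniform, as in the truncation argument of XCS. The next three conditions supply what their statement leaves implicit.

**(B1) Conditions (A1) and (A2) apply to the pairs.** There are centered $Z'_{k,i}$ with the same moment bound, and with $(Z_k,Z_k')$ independent over $k$, such that $Q_i=s_i+n^{-1/2}\sum_kZ'_{k,i}$ has variance one and
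$$\mathbb P\{|S_i-Q_i|\ge b_m(1+|s_i|/\sqrt L)\}=O(m^{-M}).$$
Condition (A2) holds when neighbors are defined using all four correlations between $(Z_{k,i},Z'_{k,i})$ and $(Z_{k,j},Z'_{k,j})$.

**(B2) Strong signals give large statistics.** Uniformly in $i\in\mathcal S_\rho$, $\mathbb P(|T_i|\ge L^{1/2+\rho/4})\to1$.

**(B3) Exceptional nulls are negligible.** Either $|A_\tau|=o(|\mathcal S_\rho|)$, or $\epsilon_0$ is constant and $\mathbb P(\max_{i\in A_\tau}|T_i|\ge\sqrt L)\to0$.

**Remark 1** Each condition corresponds to a step in Section B.4 of XCS. Their Step 3.3 treats the pairs as weakly correlated, which is the role of (B1). In their constructions $Z'_{k,i}$ is a constant multiple of $Z_{k,i}$ within each sample, so the correlation requirement in (B1) is just (A2). The first display of their Step 1 asserts that the strong signals give large statistics, as in (B2). Their Step 2.2 discards $A_\tau$ by referring to a proof for linear regression. Condition (B3) justifies that step in the general setting. It is vacuous when $A_\tau$ is empty, and its tail bound holds whenever the exceptional $T_i$ have uniformly sub-Gaussian tails.

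The next proposition makes the idea of Section 2.2 precise. For a cell $J$, define
$$V_J(t)=|\{i\in\tilde{\mathcal H}_0:S_i\in J,\ |T_i|\ge t\}|.$$

**Proposition 1** *Assume (A1)–(A3), (B1) and $\log m=o(n^{1/5})$. Let $\varepsilon>0$ and $a_m\to\infty$. With probability tending to one,*
$$V_J(t)\le(1+\varepsilon)\max\{G(t)V_J(0),\,a_m\}\quad\text{for all cells }J\text{ and all }t\ge0.$$

**Theorem 1** *Assume (A1)–(A3), (B1)–(B3), $\log m=o(n^{1/5})$ and $|\mathcal S_\rho|\to\infty$. Then, for every $\varepsilon>0$,*
$$\limsup_{(n,m)\to\infty}\mathrm{FDR}_{\rm GAP}\le\alpha\qquad\text{and}\qquad\lim_{(n,m)\to\infty}\mathbb P(\mathrm{FDP}_{\rm GAP}\le\alpha+\varepsilon)=1.$$

**Remark 2** XCS require $|\mathcal S_\rho|$ to be at least of order $L^{3/2}$, and $L=o(n^{1/C})$ for some $C>5$. They also assume $|\mathcal H_0|\ge cm$ and correlations bounded away from one, neither of which is needed here. Their condition $n_1\asymp n_2$ matters only through the normalization in (A1).

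**Proposition 2** *For each of (B1), (B2) and (B3), there are statistics satisfying the other two and all printed hypotheses of Theorem 1 of XCS, for which the conclusion fails. In the cases of (B1) and (B3), $\mathrm{FDR}_{\rm GAP}\to1$.*

## 4 Discussion

Theorem 1 holds for any data-dependent weights that are constant on cells and satisfy (2.2). In particular, the estimates $\hat\pi_l$ need not be consistent. As in XCS, the result is asymptotic and $N$ is fixed. A growing number of cells would require a quantitative version of Proposition 1. We do not consider the separate power comparison in Theorem 2 of XCS.

## Appendix A: Proofs

### A.1 Technical Lemmas

Throughout, the assumptions of Proposition 1 are in force, with $M=16$. Put
$$\delta=\frac1{\omega\sqrt L},\qquad B_0=\omega^2\sqrt L,\qquad B=\omega^3\sqrt L.$$
Since $L^5=o(n)$, we can let $\omega\to\infty$ so slowly that
$$Bb_m\to0,\qquad \eta:=B^2L^{-2-\gamma}+B^3n^{-1/2}=o(1/L). \tag{A.1}$$

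Call a smooth positive function $F$ *regular* if its partial derivatives of order $j\le3$ are bounded in absolute value by $CB^jF$. This implies $F(x+y)\le F(x)e^{CB|y|}$. Translates, sums and products of two regular functions are regular.

**Lemma 1 (Replacement)** *Let $(X_k)_{k\le n}$ and $(X_k')_{k\le n}$ be sequences of independent centered vectors in $\mathbb R^d$, $d\le4$, whose norms have a uniformly bounded exponential moment. Suppose the entries of $\mathrm{Cov}(X_k)-\mathrm{Cov}(X_k')$ are $O(L^{-2-\gamma})$. Then, for regular $F$,*
$$\mathbb EF\Big(n^{-1/2}\sum_kX_k\Big)=e^{O(\eta)}\,\mathbb EF\Big(n^{-1/2}\sum_kX_k'\Big).$$

**Proof.** Take the two sequences independent, and let $\Delta_k=n^{-1/2}(\sum_{j<k}X_j+\sum_{j>k}X_j')$. Expand $F(\Delta_k+X_k/\sqrt n)$ to second order about $\Delta_k$. The remainder is bounded by
$$CB^3n^{-3/2}|X_k|^3e^{CB|X_k|/\sqrt n}F(\Delta_k).$$
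Since $X_k$ is centered and independent of $\Delta_k$, and $B=o(\sqrt n)$,
$$\frac{\mathbb EF(\Delta_k+X_k/\sqrt n)}{\mathbb EF(\Delta_k)}=1+\frac{\mathrm{tr}\{A_k\mathrm{Cov}(X_k)\}}{2n}+O(B^3n^{-3/2}),$$
where $A_k=\mathbb E\nabla^2F(\Delta_k)/\mathbb EF(\Delta_k)=O(B^2)$. The same formula holds for $X_k'$, with the same $A_k$. Both ratios are $1+o(1)$, so their logarithms differ by $O(\eta/n)$. These differences telescope when summed over $k$. ∎

**Lemma 2 (Variances)** *If $F\le C$ is regular, then $W=\sum_{i\in\tilde{\mathcal H}_0}F(U_i,Q_i)$ satisfies*
$$\mathrm{Var}(W)\le C\{\mathbb EW+\eta(\mathbb EW)^2\}.$$

**Proof.** Write $W_i=F(U_i,Q_i)$. If $j$ equals $i$ or is one of its boundedly many neighbors, use $\mathrm{Cov}(W_i,W_j)\le C\,\mathbb EW_i$. Otherwise apply Lemma 1 to the product $W_iW_j$. Take $X_k=(Z_{k,i},Z'_{k,i},Z_{k,j},Z'_{k,j})$, and form $X_k'$ by replacing the last two coordinates with an independent copy. This gives $\mathbb EW_iW_j=e^{O(\eta)}\,\mathbb EW_i\,\mathbb EW_j$. Sum over $i$ and $j$. ∎

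We now smooth the indicators. Let $\xi$ be an independent variable with the logistic density $\psi(z)=e^{-z}/(1+e^{-z})^2$. This density satisfies $e^{-|z|}/4\le\psi(z)\le e^{-|z|}$ and $|\psi^{(j)}|\le C\psi$ for $j\le3$. For $t\ge0$ and a set $I$ that is an interval or the complement of one, define
$$g_t(x)=\mathbb P(|x+\xi/B_0|\ge t-\delta),\qquad f_I(y)=\mathbb P(y+\xi/B\in I),\qquad e_I(y)=12\sum_{a\in\partial I}\psi(B(y-a)).$$
Each is a positive mixture of translates of a rescaled $\psi$, and hence regular. Moreover, $g_0\equiv1$, $|g_t'|\le CB_0g_t$, and $g_t(x)\ge\mathbb P(|\xi|\le\omega)=1-o(1)$ when $|x|\ge t$. We also have
$$|\mathbb I(y'\in I)-f_I(y)|\le e_I(y)\qquad\text{whenever }|y-y'|\le1/B. \tag{A.2}$$
To see this, put $z=B\,\mathrm{dist}(y,\partial I)$. If $z\le1$, then $e_I(y)\ge3/e>1$. If $z>1$, the left side is at most $\mathbb P(|\xi|\ge z)\le2e^{-z}\le e_I(y)$.

When $|s_i|\le6\sqrt L$, the event $\Omega_i=\{|T_i-U_i|\vee|S_i-Q_i|\le1/B\}$ has probability $1-O(m^{-16})$. On this event,
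$$g_t(T_i)=(1+o(1))g_t(U_i),\qquad (f_I-e_I)(Q_i)\le\mathbb I(S_i\in I)\le(f_I+e_I)(Q_i). \tag{A.3}$$

**Lemma 3 (Means)** *Let $i\in\tilde{\mathcal H}_0$ have $|s_i|\le6\sqrt L$. Let $J$ be a cell and $q_i=\mathbb P(s_i+\zeta\in J)$. Then*

*(i) $\mathbb Ef_J(Q_i)=(1+o(1))q_i$ and $\mathbb Ee_J(Q_i)=o(q_i)$;*

*(ii) $\mathbb E\{g_t(U_i)(f_J+e_J)(Q_i)\}\le(1+o(1))G(t)q_i+2m^{-9/8}$ for $0\le t\le2\sqrt L$.*

**Proof.** Let $(U^*,Q^*)$ be normal with the mean and covariance of $(U_i,Q_i)$, and let $r$ be its correlation. Put
$$h(y)=\mathbb E\{g_t(U^*)\mid Q^*=y\}=\mathbb Eg_t\big(r(y-s_i)+\sqrt{1-r^2}\,\zeta\big).$$
Then $0<h\le1$ and $|h'|\le CB_0h$. Also, $h$ is a nondecreasing function of $|y-s_i|$, because $\sqrt{1-r^2}\,\zeta+\xi/B_0$ has a symmetric unimodal density. Let $\nu$ be the measure with density $v(y)=h(y)\phi(y-s_i)$. Finally, set
$$D=\{|y|\ge4\sqrt L\}\ \text{ if }|s_i|\le2.5\sqrt L,\qquad D=\{|y|<\sqrt L\}\ \text{ otherwise}.$$
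This set is covered by (A3) and lies at distance at least $1.5\sqrt L$ from $s_i$.

Let $I$ be $J$ or $D$, and let $a\in\partial I$. Since $|a-s_i|\le10\sqrt L$, we have $v(y)\le v(a)e^{CB_0|y-a|}$ for all $y$, and $v(y)\ge v(a)/C$ for $|y-a|\le1/B_0$. The set $I$ contains an interval of length $1/B_0$ with endpoint $a$. Therefore
$$\int e_I\,d\nu\le\frac CB\sum_{a\in\partial I}v(a)\le\frac{CB_0}{B}\,\nu(I)=o(\nu(I)).$$
By (A.2), $\int f_I\,d\nu=(1+o(1))\nu(I)$. Apply Lemma 1 with $X_k=(Z_{k,i},Z'_{k,i})$ and Gaussian $X_k'$ of the same covariance. It gives
$$\mathbb E\{g_t(U_i)f_I(Q_i)\}=(1+o(1))\nu(I),\qquad \mathbb E\{g_t(U_i)e_I(Q_i)\}=o(\nu(I)). \tag{A.4}$$
Taking $t=0$ and $I=J$ proves (i).

For (ii), use (A.4), (A.3) and then (A3), conditionally on $\xi$:
$$\begin{aligned}\nu(D)&\le(1+o(1))\,\mathbb E\{g_t(T_i)\mathbb I(S_i\in D)\}+O(m^{-16})\\&\le(1+o(1))\,\mathbb EG(t-\delta-|\xi|/B_0)\;\mathbb P(s_i+\zeta\in D)+O(m^{-16}).\end{aligned}$$
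The normal hazard rate is at most $t+1$ on $[0,t]$, so $G(t-x)\le G(t)e^{(t+1)x}$ for $x\ge0$. Since $(t+1)\delta\to0$ and $(t+1)/B_0\to0$, the last expectation is at most $(1+o(1))G(t)$. The additive error is negligible because $G(t)\mathbb P(s_i+\zeta\in D)\ge m^{-15}$ for large $m$. Hence $\inf_Dh\le(1+o(1))G(t)$.

By monotonicity, $h(y)\le(1+o(1))G(t)$ whenever $|y-s_i|\le1.5\sqrt L$. It follows that
$$\nu(J)\le(1+o(1))G(t)q_i+G(1.5\sqrt L).$$
Since $G(1.5\sqrt L)\le m^{-9/8}$, (A.4) gives (ii). ∎

### A.2 Proof of Proposition 1

The number of cells is fixed, so we may fix $J$. Since $\varepsilon$ is arbitrary, it is enough to obtain the factor $(1+\varepsilon)^4$. Sums over $i$ run over $\tilde{\mathcal H}_0$.

**Step 1: We may assume that every $|s_i|\le6\sqrt L$.** Let $\theta=1.5\sqrt L$. Lemma 1 with $F(y)=e^{\pm\theta y}$ gives $\mathbb Ee^{\pm\theta(Q_i-s_i)}=(1+o(1))e^{\theta^2/2}$. Markov's inequality then yields $\mathbb P(|Q_i-s_i|\ge\theta)=O(m^{-9/8})$. So if $|s_i|>6\sqrt L$, (B1) places $S_i$ in the unbounded cell on the side of $s_i$, except with probability $O(m^{-9/8})$.

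Replace each such $S_i$ by $6\sqrt L\,\mathrm{sign}(s_i)+n^{-1/2}\sum_kZ'_{k,i}$, with new independent standard normal $Z'_{k,i}$. With probability tending to one, no index changes its cell. Condition (B1) still holds. So does (A3), by independence and its case $D=\mathbb R$.

After this reduction, $\bigcap_i\Omega_i$ has probability tending to one.

**Step 2: An upper bound at all thresholds.** Let $\mu=\sum_iq_i$ and
$$W(t)=\sum_ig_t(U_i)(f_J+e_J)(Q_i).$$
By (A.3), $V_J(t)\le(1+\varepsilon)W(t)$ on $\bigcap_i\Omega_i$ for large $m$. For $k\ge0$, define $t_k\ge0$ and $x_k$ by
$$G(t_k)=(1+\varepsilon)^{-k},\qquad x_k=(\mu\vee a_m)G(t_k).$$
Let $k_*$ be the last $k$ with $x_k\ge a_m$. Since $\mu\le m$, we have $k_*=O(L)$ and $t_{k_*}\le2\sqrt L$.

Lemma 3(ii) gives $\mathbb EW(t_k)\le(1+o(1))x_k$ for $k\le k_*$. By Lemma 2, Chebyshev's inequality and (A.1),
$$\sum_{k=0}^{k_*}\mathbb P\{W(t_k)>(1+\varepsilon)x_k\}\le C\sum_{k=0}^{k_*}\Big(\frac1{x_k}+\eta\Big)=O\Big(\frac1{a_m}+\eta L\Big)\to0.$$
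The function $V_J$ is nonincreasing, consecutive $x_k$ have ratio $1+\varepsilon$, and $x_{k_*}<(1+\varepsilon)a_m$. Thus, with probability tending to one,
$$V_J(t)\le(1+\varepsilon)^3\max\{\mu G(t),a_m\}\qquad\text{for all }t\ge0. \tag{A.5}$$

**Step 3: Replacing $\mu$ by the observed count.** If $\mu\le a_m$, (A.5) already suffices. If $\mu>a_m$, then on $\bigcap_i\Omega_i$,
$$V_J(0)\ge\sum_if_J(Q_i)-\sum_ie_J(Q_i).$$
By Lemmas 3(i) and 2, the first sum has mean $(1+o(1))\mu$ and variance $o(\mu^2)$. The second is nonnegative with mean $o(\mu)$. Hence $\mu\le(1+\varepsilon)V_J(0)$ with probability tending to one. Substitute this into (A.5). ∎

### A.3 Proof of Theorem 1

We first show that $R$ diverges, and then count the false rejections in $\tilde{\mathcal H}_0$ and in $A_\tau$.

**Step 1.** By (B2) and Markov's inequality, with probability tending to one, at least half of the indices in $\mathcal S_\rho$ have $|T_i|\ge L^{1/2+\rho/4}$. For large $m$ their p-values are at most $\exp(-L^{1+\rho/2}/2)\le\alpha\epsilon_0^2/m$. By (2.2) and (2.3) they are rejected, so $R\ge|\mathcal S_\rho|/2$.

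**Step 2.** For each nonempty cell, define $t_J\ge0$ by $G(t_J)=\min(1,\alpha w_JR/m)$. Apply Proposition 1 with $a_m=|\mathcal S_\rho|^{1/2}$. By (2.3), with probability tending to one, the number of rejections in $\tilde{\mathcal H}_0$ is at most
$$\sum_JV_J(t_J)\le(1+\varepsilon)\Big\{\frac{\alpha R}m\sum_Jw_JV_J(0)+(8N+2)a_m\Big\}\le(1+\varepsilon)\{\alpha+o(1)\}R.$$
The last inequality uses Step 1 and $\sum_Jw_JV_J(0)\le\sum_{i=1}^mw_i=m$.

**Step 3.** Under the first alternative in (B3), $|A_\tau|=o(R)$ on the event of Step 1. Under the second, the same is true if $R\ge m^{1/4}$. If instead $R<m^{1/4}$, then for large $m$ every rejected hypothesis has
$$p_i\le\epsilon_0^{-2}m^{-3/4}<G(\sqrt L).$$
With probability tending to one, no index in $A_\tau$ meets this bound. In all cases $A_\tau$ contributes $o_{\mathbb P}(1)$ to the FDP.

Since $\alpha<1$, these steps give $\mathbb P(\mathrm{FDP}_{\rm GAP}>\alpha+\varepsilon)\to0$. Finally,
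$$\mathrm{FDR}_{\rm GAP}\le\alpha+\varepsilon+\mathbb P(\mathrm{FDP}_{\rm GAP}>\alpha+\varepsilon),$$
and $\varepsilon$ is arbitrary. ∎

### A.4 Proof of Proposition 2

Take $\alpha=0.1$, $\epsilon_0=10^{-5}$, and Storey's estimator with tuning parameter $1/2$. Draw $n_1=n_2=m$ observations $Y_{k,\cdot,d}$ from $N(\boldsymbol\beta_d,I)$. Let $\beta_{i,1}=-\beta_{i,2}=1$ for $i\le\ell:=\lceil L^2\rceil$, and let all other coordinates be zero. Put
$$T_i=\sqrt{m/2}\,(\bar Y_{i,1}-\bar Y_{i,2}),\qquad S_i=\sqrt{m/2}\,(\bar Y_{i,1}+\bar Y_{i,2}).$$
With $A_\tau=\emptyset$, the hypotheses of XCS and (B1)–(B3) all hold. Each modification below preserves all of them except the condition named.

**Without (B1).** Let $\sigma=\mathrm{sign}(Y_{1,1,1}-Y_{2,1,1})$, a fair sign independent of the sample means. Replace $S_i$ by $\sigma|S_i|$ if $p_i\le0.05$, and by $-\sigma|S_i|$ otherwise. Each new $S_i$ is standard normal and independent of $(T_1,\dots,T_m)$, so (A3) holds exactly.

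A cut at zero nevertheless isolates the group $\{i:p_i\le0.05\}$, whose size is $(0.05+o_{\mathbb P}(1))m$. With probability tending to one, its estimated non-null proportion is $1-\epsilon_0$ and that of the other group is $\epsilon_0$. Its weight then exceeds $19$, so its adjusted p-values are below $0.003$. This grouping therefore gives at least $0.04m$ rejections. Further cuts at nonzero grid points move only $o_{\mathbb P}(m)$ indices and, since the odds in (2.1) are bounded, do not affect this conclusion. The selected grouping rejects at least as many hypotheses, so $\mathrm{FDP}\ge1-\ell/(0.04m)\to1$.

**Without (B2).** For $i\le\ell$, replace $T_i$ by $(Y_{1,i,1}-Y_{2,i,1})/\sqrt2$. All $m$ pairs are now independent and identically distributed. Since the search includes unweighted BH,
$$\mathbb P(R\ge1)\ge\mathbb P(\min_ip_i\le\alpha/m)\ge1-e^{-\alpha}.$$
By symmetry, the expected fraction of rejections that are correct is at most $\ell/m\to0$. Hence $\liminf\mathbb P(\mathrm{FDP}>1/2)\ge1-e^{-\alpha}>0$.

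**Without (B3).** Let $A_\tau$ consist of $\lceil L^3\rceil$ nulls, and set $T_i=m$ for them. By (2.3) they are all rejected, so $\mathrm{FDP}\ge1-\ell/L^3\to1$. ∎
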